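\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
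\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{Sharp Guarantees for Entire Support Recovery From Partially Coherent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when partially coherent matching pursuit (PC-MP) finds the entire support of a $K$-sparse channel of length $N$ from $P$ packets, each with $M$ measurements and an unknown phase. The existing guarantee covers only the first selected index and assumes that the average coherence of the packets is below $1/(2K-1)$. With an explicit initialization of the inner loop, we prove three guarantees for all $K$ indices, each with a matching converse. First, recovery succeeds if the largest coherence is below $1/(2K-1)$, under a noise condition that is exactly sharp. Second, the average coherence condition is insufficient for every $K\geq12$: the true noiseless threshold is $(2+o(1))K^{-3/2}$. Third, for Gaussian matrices with $M$ above an absolute constant, order $\Theta(1+\Theta)\log N$ packets suffice, where $\Theta$ is $K/M$ plus the noise-to-signal ratio of the weakest path. This last bound allows $M\ll K$ and removes the fourth power of the dynamic range from the bound known for jointly sparse recovery.
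\end{abstract}

\section{Introduction}
Millimeter wave (mmWave) channels have few significant paths, so compressed sensing (CS) can estimate them with little training. When training spans several packets, oscillator phase noise rotates each packet by a different unknown angle. The receiver then knows relative phases inside a packet but not between packets. Such measurements are called partially coherent \cite{hu}. We study when a greedy algorithm can identify every path from them.

We first review what is known. Algorithms for this model use hard thresholding \cite{hu}, message passing \cite{wei}, or lifting \cite{ling}. Yi, Myers, and Joseph \cite{yi} introduced partially coherent matching pursuit (PC-MP) and proved that its first selection is correct under an average coherence condition. They left the recovery of the entire support open. For orthogonal matching pursuit (OMP) \cite{tropp,benhaim} and its simultaneous versions \cite{somp,determe,heckel}, the later selections are handled by induction, because each residual is orthogonal to the selected columns. PC-MP fits one channel to all packets through a non-convex problem and loses this property. For packets shorter than the sparsity level, the closest guarantee that we know is due to Ramesh, Murthy, and Tyagi \cite{ramesh}. It concerns a thresholding estimator and grows with the fourth power of the ratio of the strongest to the weakest path.

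We answer the question in \cite{yi}. Proposition~\ref{prop:max} extends the guarantee to the entire support and to complex matrices, using the largest coherence and a noise level that falls with the number of packets. Proposition~\ref{prop:avg} shows that the average coherence cannot take the place of the largest one, and finds its threshold with the sharp leading constant. Proposition~\ref{prop:gauss} finds the order of the number of Gaussian packets that PC-MP needs, including when no single packet determines the channel. All three results apply to a finite number of alternating minimization rounds, and none assumes that the non-convex problem is solved exactly.

\section{Channel and measurement model}
Let $\vx\in\mathbb{C}^N$ be the angle-domain channel, with support $\Lambda$ of known size $K$, $1\leq K<N$. Its smallest and largest non-zero magnitudes are $x_{\min}$ and $x_{\max}$. Packet $p$ provides
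\begin{equation}\label{eq:model}
\vy_p=e^{\mathsf{j}\phi_p}\bA_p\vx+\vw_p,\qquad p=1,\ldots,P,
\end{equation}
where the CS matrix $\bA_p\in\mathbb{C}^{M\times N}$ is known, $\phi_p$ is fixed but unknown, and $\vw_p$ is noise. A global phase is not identifiable, so we measure errors by $\dist(\vx,\vz)=\min_{|\omega|=1}\|\vx-\omega\vz\|$.

We write $\va_{p,i}$ for column $i$ of $\bA_p$ and $\bA_{p,S}$ for the columns in a set $S$. For unit-norm columns, we define
\[
\mu_p=\max_{i\neq k}|\va_{p,i}^*\va_{p,k}|,\quad \mu=\max_p\mu_p,\quad \bar\mu=\av\mu_p,
\]
where $\av=\frac1P\sum_{p=1}^P$. A family $\vf=(\vf_p)$ of vectors has the Hilbert norm $\nm{\vf}=(\av\|\vf_p\|^2)^{1/2}$. A single vector is treated as a constant family, and $v\vz$ denotes $(v_p\vz)$. Finally, $\sgn c=c/|c|$, and $\sgn0$ is any number of modulus one.

\section{Channel Estimation Algorithm and Guarantees}
We first recall PC-MP and specify how its inner loop starts. We then state the guarantees.

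\subsection{Partially coherent matching pursuit}
PC-MP \cite{yi} begins with $S=\emptyset$ and $\vr_p=\vy_p$. In each of $K$ iterations, it adds to $S$ an index $i\notin S$ with the largest score
\[
\rho_i=\av|\va_{p,i}^*\vr_p|.
\]
It then seeks phases $|v_p|=1$ and a vector $\vz$ that minimize
\begin{equation}\label{eq:cost}
F(v,\vz)=\av\|\vy_p-v_p\bA_{p,S}\vz\|^2,
\end{equation}
and sets $\vr_p=\vy_p-v_p\bA_{p,S}\vz$. The last $\vz$, padded with zeros, is the output $\hat\vx$. The minimization is done in \emph{rounds}. A round with input $\vz^-$ computes
\begin{equation}\label{eq:round}
v_p=\sgn\big((\bA_{p,S}\vz^-)^*\vy_p\big),\quad \vz=\arg\min_{\vh}F(v,\vh),
\end{equation}
taking the minimum-norm solution. These phases are optimal for $\vz^-$, so a round never increases $F(\vz):=\min_vF(v,\vz)$.

The input to the first round is not prescribed in \cite{yi}. As in \cite{netrapalli,hu}, we use an eigenvector. Let $\cG=\{p:(2K-1)\mu_p<1\}$ and $\vc_p=\bA_{p,S}^\dagger\vy_p$. Let $\vq$ be a unit leading eigenvector of $\sum_{p\in\cG}\vc_p\vc_p^*$, and put
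\begin{equation}\label{eq:start}
\vz_0=\Big(\frac1{|\cG|}\sum_{p\in\cG}|\vq^*\vc_p|\Big)\vq.
\end{equation}
We call $(v,\vz)$ \emph{admissible} if it is the output of a round whose input satisfies $F(\vz^-)\leq F(\vz_0)$. Any number $L\geq1$ of rounds from $\vz_0$, or from a start of lower cost, gives an admissible pair. Every exact minimizer of \eqref{eq:cost}, which is the estimate defined in \cite[Eq.~(10)]{yi}, is also admissible. Propositions~\ref{prop:max} and~\ref{prop:avg} concern complex matrices with unit-norm columns and hold for any choice of admissible pairs.

\subsection{Guarantee under the largest coherence}
For real matrices and Gaussian noise of variance $\sigma^2$, \cite[Prop.~1]{yi} shows that the first index is correct with high probability if, for a constant $\beta>0$,
\begin{equation}\label{eq:old}
x_{\max}\big(1-(2K-1)\bar\mu\big)>2\sigma\sqrt{2(1+\beta)\log(NP)}.
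\end{equation}
We allow arbitrary noise and measure it by
\[
\zeta=\max_{1\leq i\leq N}\big(\av|\va_{p,i}^*\vw_p|^2\big)^{1/2}.
\]

\begin{prop}\label{prop:max}
(a) If
\begin{equation}\label{eq:new}
x_{\min}\big(1-(2K-1)\mu\big)>2\zeta,
\end{equation}
then PC-MP returns $\Lambda$, and $\dist(\vx,\hat\vx)\leq6\sqrt K\zeta$.

(b) If the $\vw_p\sim\CN(\mathbf 0,\sigma^2\bI)$ are independent and $0<\eta<1$, then $\zeta\leq\sigma\big(1+\sqrt{\log(N/\eta)/P}\big)$ with probability at least $1-\eta$.

(c) For all $K$, $P$, $0\leq\mu<1/K$, $x_{\min}>0$, and $\zeta\geq0$ that violate \eqref{eq:new}, there is an instance with these parameters in which an index outside $\Lambda$ attains the largest score.
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

Thus, without noise, one round per iteration gives the exact channel. For $P=1$, \eqref{eq:new} has the form of the OMP condition in \cite{benhaim}, so estimating the phases costs nothing in the constants. The noise level in part (b) decreases with $P$, whereas that in \eqref{eq:old} increases.

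\subsection{Threshold for the average coherence}
Condition \eqref{eq:old} suggests that $\mu$ could be replaced by $\bar\mu$ in \eqref{eq:new}. This is false, even without noise.

\begin{prop}\label{prop:avg}
Let $\vw_p=\mathbf 0$ for all $p$.

(a) There is an absolute constant $C$ such that PC-MP returns $\Lambda$ whenever $\bar\mu\big(\tfrac12K^{3/2}+CK^{5/4}\big)<1$.

(b) For every $K\geq5$ and every
\[
\gamma>\gamma_K:=\frac{2}{K+1+\sqrt{(K^2-4)(K-4)}},
\]
there is a real instance with $\bar\mu<\gamma$ in which PC-MP selects an index outside $\Lambda$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

The threshold for $\bar\mu$ is therefore $(2+O(K^{-1/4}))K^{-3/2}$. For $K\geq12$ we have $(K^2-4)(K-4)>9(K-1)^2$, which gives $\gamma_K<1/(2K-1)$. The failure occurs even when \eqref{eq:cost} is minimized exactly. Intuitively, the selected paths nearly cancel in a few packets. The remaining paths then flip the phase estimates of those packets, and their residuals point at a wrong column.

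There is a simple remedy: discard the packets with $\mu_p>\bar\mu$. Suppose that \eqref{eq:old} holds with $x_{\min}$ in place of $x_{\max}$. On the event used in \cite{yi}, every $|\va_{p,i}^*\vw_p|$ is below half the right side of \eqref{eq:old}. Hence \eqref{eq:new} holds for the retained packets, and they yield the entire support.

\subsection{Guarantee for short packets}
A coherence condition forces some packet to determine $\vx$ on its own in the absence of noise. Random matrices avoid this requirement. Since $M$ may now be smaller than $|S|$, we replace \eqref{eq:start} by a unit leading eigenvector of
\begin{equation}\label{eq:start2}
\sum_{p=1}^P\bA_{p,S}^*\vy_p\vy_p^*\bA_{p,S}/\|\vy_p\|^2,
\end{equation}
and run $L$ rounds. All ties are resolved by fixed measurable rules.

\begin{prop}\label{prop:gauss}
Fix $\vx$ and the phases. Let the entries of all $\bA_p$ be $\CN(0,1/M)$ and those of all $\vw_p$ be $\CN(0,\sigma^2)$, all independent. Put
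\[
\Theta=\frac KM+\frac{\sigma^2}{x_{\min}^2}.
\]

(a) There is an absolute constant $C$ with the following property. If $0<\eta\leq1/2$, $M\geq C$, $L\geq1+\log(\|\vx\|/x_{\min})$, and
\begin{equation}\label{eq:packets}
P\geq C\,\Theta(1+\Theta)\log(N/\eta),
\end{equation}
then PC-MP returns $\Lambda$ with probability at least $1-\eta$. If $\sigma=0$, then $\dist(\vx,\hat\vx)\leq20^{1-L}\|\vx\|$ on the same event.

(b) Let $N\geq2^{20}$, $2\leq K\leq N^{1/4}$, and $x_{\min}=x_{\max}$. If $P\leq\frac1{320}\Theta(1+\Theta)\log N$, then the first selected index is wrong with probability at least $1/2$.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Enough packets thus compensate for any noise level and for packets of constant length. Strong paths affect only the number of rounds, and only logarithmically.

\section{Comparison With Benchmark Guarantees}
\subsubsection{Simultaneous OMP}
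The vectors $e^{\mathsf j\phi_p}\vx$ share a support, so one may fit a separate vector to each packet. The noiseless condition $\mu<1/(2K-1)$ is familiar for such methods \cite{somp,determe}, but their proofs do not cover the residuals of PC-MP. The average-case results in \cite{gribonval,heckel} assume independent coefficients across packets, which fails in \eqref{eq:model}. Separate fitting also leaves zero residuals after $M$ iterations with Gaussian matrices, so it cannot handle $M<K$.

\subsubsection{Thresholding}
Let $\Theta'=K/M+\sigma^2/x_{\max}^2$. For real Gaussian matrices, general jointly sparse vectors, and $M\geq2\log(N/\eta)$, \cite[Thm.~1]{ramesh} recovers the support from order
\[
(x_{\max}/x_{\min})^4\,\Theta'(1+\Theta')\log(N/\eta)
\]
packets. The change from linear to quadratic growth in $K/M$ is due to those authors. Since $\Theta\leq(x_{\max}/x_{\min})^2\Theta'$, the order in \eqref{eq:packets} is never larger. Without noise it is smaller by the factor $(x_{\max}/x_{\min})^4$, which is $10^4$ for a $20$~dB spread of path powers. Also, our $M$ need not grow with $N$. The first gain uses the structure of \eqref{eq:model}: a common channel can be subtracted from all packets.

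\subsubsection{Lifting and phase retrieval}
The lifted unknown in \cite{ling} has $PK$ non-zero entries, and the guarantee there needs more measurements than this, so that $M>K$. If all phases are discarded, the bound in \cite{jagatap} for real Gaussian sparse phase retrieval is of order $K^2\log N$. For $C\leq M\leq K$ and $\sigma=0$, \eqref{eq:packets} requires a total $MP$ of order $(K^2/M)\log N$. At $M=K$, this is the order $K\log N$ of OMP with known phases \cite{tg}.

\section{Conclusions and Future Work}
We showed that PC-MP recovers the entire support under a sharp condition on the largest coherence, and that its threshold for the average coherence is asymptotically $2K^{-3/2}$. We also found the order of the number of Gaussian packets it needs. The converses concern PC-MP, not all estimators, and the positive results do not cover arbitrary starting points. It remains to find practical constants in Proposition~\ref{prop:gauss} and to extend it to structured beamformers and off-grid paths.

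\section*{Appendix A: Proof of Proposition~\ref{prop:max}}
Multiplying $\vy_p$, $\vw_p$, and $v_p$ by $e^{-\mathsf j\phi_p}$ preserves the scores, the costs, both starting points, $\zeta$, and the Gaussian noise law. So we take $\phi_p=0$ in all appendices.

Suppose that the current set is $S\subsetneq\Lambda$. We write $t=|S|$, $T=\Lambda\setminus S$, $n=K-t$, $m=\|\vx_T\|_\infty$, $\ve_p=\vx_S-v_p\vz$, and $\bG_p=\bA_{p,S}^*\bA_{p,S}$. By Gershgorin's theorem, the eigenvalues of $\bG_p$ are within $(t-1)\mu_p$ of one. The residual is $\vr_p=\bA_{p,T}\vx_T+\bA_{p,S}\ve_p+\vw_p$. For $i\in T$ with $|x_i|=m$ and $j\notin\Lambda$, the triangle inequality gives, as in \cite{benhaim,yi},
\begin{align}
|\va_{p,i}^*\vr_p|-|\va_{p,j}^*\vr_p|&\geq m-\mu_p\big((2n-1)m+2\|\ve_p\|_1\big)\notag\\
&\quad-|\va_{p,i}^*\vw_p|-|\va_{p,j}^*\vw_p|.\label{eq:margin}
\end{align}
Two lemmas control $\ve_p$ without packetwise orthogonality.

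\begin{lemma}\label{lem:start}
Let $\vc=(\vc_p)$ be any family, $\vq$ a unit leading eigenvector of $\av\vc_p\vc_p^*$, $\vz_0=(\av|\vq^*\vc_p|)\vq$, and $\Delta=\min_v\nm{\vc-v\vz_0}$. For any vector $\vh$, let $\lambda\vc$ be the orthogonal projection of the constant family $\vh$ onto the complex span of $\vc$. Then
\[
|\lambda|\Delta\leq\nm{\vh-\lambda\vc},\qquad \Delta\leq\sqrt2\,\nm{\vc-\vh}.
\]
\end{lemma}
\begin{proof}
The case $\vc=\mathbf 0$ is trivial, so scale to $\nm{\vc}=1$. Put $\bar\vc=\av\vc_p$, $B=\|\bar\vc\|$, and $V=1-B^2=\nm{\vc-\bar\vc}^2$. Then
\[
\Delta^2=1-(\av|\vq^*\vc_p|)^2\leq1-|\vq^*\bar\vc|^2.
\]
We have $\av\vc_p\vc_p^*=\bar\vc\bar\vc^*+\boldsymbol\Sigma$, where $\boldsymbol\Sigma\succeq0$ has trace $V$. Its top eigenvalue $\lambda_1$ is at least $B^2$. Suppose $B>0$, and let $\bQ$ project onto $\bar\vc^\perp$. Then $\lambda_1\bQ\vq=\bQ\boldsymbol\Sigma\vq$, so $\|\bQ\vq\|\leq V/B^2$. Hence $|\vq^*\bar\vc|^2\geq B^2-V^2/B^2$ and $\Delta^2\leq V+V^2/B^2=V/B^2$. Thus $B^2\Delta^2\leq V$, which also holds if $B=0$.

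Since $\lambda=\bar\vc^*\vh$, we have $|\lambda|\leq B\|\vh\|$, and so
\[
\nm{\vh-\lambda\vc}^2=\|\vh\|^2-|\lambda|^2\geq V\|\vh\|^2\geq|\lambda|^2\Delta^2.
\]
Finally, $\Delta\leq1$ gives $\Delta^2=B^2\Delta^2+V\Delta^2\leq2V\leq2\nm{\vc-\vh}^2$.
\end{proof}

\begin{lemma}\label{lem:fit}
Suppose that $\cG$ contains all packets and that $\|\bG_p-\bI\|\leq\delta<1$ for all $p$. Put $\kappa=\sqrt{(1+\delta)/(1-\delta)}$. Every admissible pair satisfies $\nm{\ve}\leq(1+\kappa)\nm{\vc-\vx_S}$.
\end{lemma}
\begin{proof}
Let $\nm{\vf}_G^2=\av\vf_p^*\bG_p\vf_p$. Up to an additive constant, $F(v,\vz)=\nm{\vc-v\vz}_G^2$. Admissibility therefore gives $\nm{\vc-v\vz}_G^2\leq(1+\delta)\Delta^2$. By the least squares step, $v\vz$ and $\vc-v\vz$ are orthogonal in this norm, and $\nm{v\vz}_G\leq\nm{\vc}_G$. Take $\lambda$ from Lemma~\ref{lem:start} with $\vh=\vx_S$. Writing $\lambda\vc-v\vz=\lambda(\vc-v\vz)-(1-\lambda)v\vz$, we get
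\begin{align*}
\nm{\lambda\vc-v\vz}_G^2&\leq(1+\delta)\big(|\lambda|^2\Delta^2+|1-\lambda|^2\nm{\vc}^2\big)\\
&\leq(1+\delta)\big(\nm{\vx_S-\lambda\vc}^2+\nm{\vc-\lambda\vc}^2\big)\\
&=(1+\delta)\nm{\vc-\vx_S}^2.
\end{align*}
So $\nm{\lambda\vc-v\vz}\leq\kappa\nm{\vc-\vx_S}$. Adding $\nm{\vx_S-\lambda\vc}\leq\nm{\vx_S-\vc}$ completes the proof.
\end{proof}

\emph{Part (a).} We use induction on $t$. For $t\geq1$, put $\delta=(t-1)\mu<1/2$. From $\vc_p-\vx_S=\bG_p^{-1}\bA_{p,S}^*(\bA_{p,T}\vx_T+\vw_p)$ and Lemma~\ref{lem:fit},
\begin{equation}\label{eq:ebound}
\nm{\ve}\leq\frac{1+\kappa}{1-\delta}\sqrt t\,(n\mu m+\zeta).
\end{equation}
Since $m\geq x_{\min}$, condition \eqref{eq:new} yields
\[
2(n\mu m+\zeta)<m\big(1-(2t-1)\mu\big)\leq m(1-2\delta).
\]
Also, $\kappa(1-2\delta)\leq\kappa(1-\delta)\leq1$, so $(1+\kappa)(1-2\delta)\leq2(1-\delta)$. Hence $\nm{\ve}\leq\sqrt t\,m$ and $\av\|\ve_p\|_1\leq tm$. The last bound is trivial for $t=0$. Averaging \eqref{eq:margin} now gives
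\[
\rho_i-\rho_j\geq m\big(1-(2K-1)\mu\big)-2\zeta>0,
\]
so the next index lies in $T$. At $S=\Lambda$, \eqref{eq:ebound} holds with $n=0$ and $\kappa<\sqrt3$. Thus $\dist(\vx,\hat\vx)\leq\nm{\ve}\leq6\sqrt K\zeta$.

\emph{Part (b).} We use Gaussian concentration \cite[Thm.~5.6]{blm}: a real $H$-Lipschitz function $f$ of a $\CN(\mathbf 0,\bI)$ vector satisfies
\begin{equation}\label{eq:conc}
\Pr\{f>\E f+H\sqrt u\}\leq e^{-u},\qquad u>0.
\end{equation}
For each $i$, the $\va_{p,i}^*\vw_p$ are independent $\CN(0,\sigma^2)$ variables. Their root mean square has expectation at most $\sigma$, and $H=\sigma/\sqrt P$. Take $u=\log(N/\eta)$ and a union bound over $i$.

\emph{Part (c).} We use equiangular columns, a standard source of extremal examples for coherence (see \cite{cwx}). Let $M=N=K+1$ and $\bA_p=\bA$, where $\bA^*\bA=(1+\mu)\bI-\mu\one\one^*\succ0$. Take $\vx=x_{\min}(1,\ldots,1,0)^{\mathsf T}$ and $\bA^*\vw_p=-\zeta\one$. In the first iteration, the last index has score $K\mu x_{\min}+\zeta$. All others have score $|x_{\min}(1-(K-1)\mu)-\zeta|$, which is no larger when \eqref{eq:new} fails.\hfill$\square$

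\section*{Appendix B: Proof of Proposition~\ref{prop:avg}}
\emph{Part (a).} Taking $C\geq4$ ensures $\bar\mu\leq\min\{2K^{-3/2},1/(4K)\}$. The $O(\cdot)$ terms below use only this bound, so their constants do not depend on $C$. By Markov's inequality, $|\cG|\geq P/2$. The first selection is correct by \eqref{eq:margin}. For $1\leq t<K$, keep the notation of Appendix A and scale to $m=1$. Let $\vg_p=\bA_{p,T}\vx_T$, and let $\bP_p$ project onto the range of $\bA_{p,S}$. Then
\begin{equation}\label{eq:g}
\|\vg_p\|^2\leq n+n^2\mu_p,\qquad\|\bA_{p,S}^*\vg_p\|\leq\sqrt t\,n\mu_p.
\end{equation}

We first bound the error of the common estimate. For $p\in\cG$, we have $\bG_p\succeq\bI/2$ and $\mu_p\leq1/K$. So \eqref{eq:g} gives $\|\vc_p-\vx_S\|^2\leq4K^2\mu_p$ and $\|\bP_p\vg_p\|^2\leq2K^2\mu_p$. For $p\notin\cG$, we have $2K\mu_p\geq1$, so $\|\vg_p\|^2\leq3K^2\mu_p$. With $\av_\cG$ the average over $\cG$, it follows that
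\begin{equation}\label{eq:small}
\av_\cG\|\vc_p-\vx_S\|^2+\av\|\bP_p\vg_p\|^2=O(\sqrt K).
\end{equation}
The second bound of Lemma~\ref{lem:start}, applied on $\cG$, and the triangle inequality give $\dist(\vx_S,\vz_0)=O(K^{1/4})$.

The cost $J(v,\vh)=\av\|\bP_p\vy_p-v_p\bA_{p,S}\vh\|^2$ differs from $F$ by a constant, and $\bar\bG=\av\bG_p$ has eigenvalues in $[3/4,5/4]$. Let the admissible pair $(v,\vz)$ come from the input $\vz^-$. Then
\[
J(v,\vz^-)\leq2\av\|\bP_p\vg_p\|^2+\tfrac52\dist(\vx_S,\vz_0)^2=O(\sqrt K).
\]
Keeping only the packets in $\cG$ shows that $\av_\cG\|\vc_p-v_p\vz^-\|^2\leq4J(v,\vz^-)$. The least squares step gives $(\vz-\vz^-)^*\bar\bG(\vz-\vz^-)\leq J(v,\vz^-)$. Together with \eqref{eq:small}, these imply
\[
E:=\dist(\vx_S,\vz^-)+\|\vz-\vz^-\|=O(K^{1/4}).
\]
Each $v_p$ is optimal for $\vz^-$. Comparing it with the phase that attains $\dist(\vx_S,\vz^-)$, and then replacing $\vz^-$ by $\vz$, we obtain
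\begin{align}
\|\bP_p\vr_p\|&\leq\|\bP_p\vg_p\|+\sqrt{1+t\mu_p}\,E,\label{eq:r1}\\
\|\vr_p\|&\leq\|\vg_p\|+\sqrt{1+t\mu_p}\,E.\label{eq:r2}
\end{align}

Let $i,j$ be as in \eqref{eq:margin}. We claim that every packet satisfies
\begin{equation}\label{eq:claim}
|\va_{p,i}^*\vr_p|-|\va_{p,j}^*\vr_p|\geq1-\mu_p\big(\tfrac12K^{3/2}+O(K^{5/4})\big).
\end{equation}
Put $\tau=\frac12K^{-1/4}$. If $t\mu_p\leq1-\tau$, then $\bG_p\succeq\tau\bI$ and $\|\bP_p\vg_p\|\leq\sqrt{t/\tau}\,n\mu_p$. Since $\bA_{p,S}\ve_p=\bP_p(\vr_p-\vg_p)$, \eqref{eq:r1} gives
\begin{align*}
\|\ve_p\|_1&\leq\sqrt{t/\tau}\,\big(2\|\bP_p\vg_p\|+\sqrt2E\big)\\
&\leq2n/\tau+\sqrt{2t/\tau}\,E=O(K^{5/4}).
\end{align*}
So \eqref{eq:claim} follows from \eqref{eq:margin}. Otherwise, $s=t\mu_p/(1-\tau)>1$ and $t\mu_p\leq s^2$. Then \eqref{eq:g} and \eqref{eq:r2} give
\begin{align*}
1+\|\vr_p\|&\leq s\big(1+\sqrt{n+n^2/t}+\sqrt2E\big)\\
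&=\frac{\mu_p}{1-\tau}\big(t+\sqrt{tnK}+\sqrt2\,tE\big).
\end{align*}
Here $tn\leq K^2/4$, and the left side of \eqref{eq:claim} is at least $-\|\vr_p\|$. So \eqref{eq:claim} holds again. Averaging it gives $\rho_i>\rho_j$ for large $C$, which completes the induction.

\emph{Part (b).} Put $k=\lfloor K/2\rfloor+1$, $t=k+1$, and $n=K-t\geq1$. Split $N=M=K+1$ indices into $S$, $T$, and $\{j\}$, with $|S|=t$ and $|T|=n$. In three mutually orthogonal real subspaces of dimensions $k$, $n$, and $1$, choose the following unit vectors:
\begin{itemize}
\item $\vf_i$, $i\in S$, with zero sum and inner products $-1/k$;
\item $\vb_i$, $i\in T$, with inner products $1/k$;
\item a vector $\vb_j$.
\end{itemize}
Let $\vg=\sum_{i\in T}\vb_i$ and $\vd=(\|\vg\|\vb_j-\vg)/2$. Then $\|\vg\|^2=n(K-2)/k$ and $\vd^*\vg=-\|\vd\|^2$. For small $s>0$, set
\[
\vb_i=\sqrt{1-s^2\|\vd\|^2}\,\vf_i+s\vd,\qquad i\in S.
\]
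The matrix $\bB$ with these $K+1$ unit columns has coherence in $[1/(2K-1),1/k]$ for small $s$. Let a rational fraction $\epsilon\in(0,1)$ of the packets use $\bB$, and let the rest use $\bI$. Then $\bar\mu\leq\epsilon/k$, and $\cG$ consists of the identity packets. Fix $\alpha\in(0,1)$ and take $\vx_S=R\one$ with $R=\alpha/(ts)$, $\vx_T=\one$, and $x_j=0$. Thus $\bB\vx=\vg+\alpha\vd$. We let $s\to0$ with everything else fixed.

While the current set is $S'\subsetneq S$, the least squares step gives $(1-\epsilon)\|\vz\|^2\leq\nm{\vy}^2=O(R^2)$. Columns of $\bB$ outside $S$ have inner products $O(s)$ with those in $S$. So all scores outside $S$ are $O(1+sR)=O(1)$, while those in $S\setminus S'$ are at least $(1-\epsilon)R$. Hence the first $t$ selections form $S$.

On $S$, we have $\vz_0=R\one$ up to a phase, so $F(\vz^-)\leq F(\vz_0)=O(1)$. This forces $\one^*\vz^-\neq0$, since otherwise $F(\vz^-)\geq(1-\epsilon)tR^2$. The vector $\bA_{p,S}^*\vy_p$ equals $R\one$ in identity packets and $-s(1-\alpha)\|\vd\|^2\one$ in the others. So the two groups receive opposite phases $\omega$ and $-\omega$. Since $\bB_S^*\bB_S\one=ts^2\|\vd\|^2\one$, the least squares solution is $\vz=\bar\omega R'\one$, where
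\[
R'=\frac{(1-\epsilon)R+\epsilon s(1-\alpha)\|\vd\|^2}{1-\epsilon+\epsilon ts^2\|\vd\|^2},\qquad\frac{R'}R\to1.
\]
The residual in a packet that uses $\bB$ is $\vg+\alpha(1+R'/R)\vd$. As $s\to0$ and then $\alpha\to1$, it tends to $\|\vg\|\vb_j$. Therefore $\rho_j\to\epsilon\|\vg\|$ and $\rho_i\to1-\epsilon$ for $i\in T$. If $\epsilon>1/(1+\|\vg\|)$, suitable $\alpha$ and $s$ make PC-MP select $j$. The bound $\epsilon/k$ on $\bar\mu$ can thus be taken arbitrarily close to $1/\big(k+\sqrt{kn(K-2)}\big)$. This is at most $\gamma_K$, because $k\geq(K+1)/2$ and $kn\geq(K+2)(K-4)/4$.\hfill$\square$

The matrices are square only for simplicity. Replacing each $\bA_p$ by $\operatorname{diag}(\bA_p,\mathbf D)$, with $\mathbf D$ a wide matrix of small coherence, gives $M\ll N$ and adds only zero scores.

\section*{Appendix C: Proof of Proposition~\ref{prop:gauss}}
We treat the noise as a column that cannot be selected. Write $\vw_p=x_0\va_{p,0}$, where $x_0=\sigma\sqrt M$ and $\va_{p,0}\sim\CN(\mathbf 0,\bI/M)$ is independent of the other columns. Let $\tilde\vx$ be $\vx$ extended by $x_0$, and $X=\|\tilde\vx\|$. Then $\vy_p=\bA_p\tilde\vx$. All coefficient vectors below are supported on $\Lambda^+=\Lambda\cup\{0\}$, with zero padding where needed. We put $\hat\vy_p=\vy_p/\|\vy_p\|$, $\ell=\log(N/\eta)$, and $\epsilon=1/100$. The $c_k$ are positive absolute constants. Part (a) takes four steps.

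\emph{Step 1: a regularity event.} Let $\cE$ be the event that
\begin{align}
\av|\vh^*(\bA_p^*\bA_p-\bI)\vh'|&\leq\epsilon\|\vh\|\|\vh'\|&&\forall\,\vh,\vh',\label{eq:E1}\\
\av|\hat\vy_p^*\bA_p\vh|^2&\leq\epsilon^2\|\vh\|^2&&\forall\,\vh\perp\tilde\vx.\label{eq:E2}
\end{align}
We use three standard facts \cite[Secs.~2.8, 4.2, 4.4]{vershynin}. An average of $k$ independent centered unit exponential variables, with fixed signs, exceeds $\epsilon/4$ in modulus with probability at most $2e^{-c_1k}$. The unit sphere of $\mathbb C^d$ has a net of at most $9^{2d}$ points on which every Hermitian form attains at least half its norm in modulus. A $P\times K$ matrix of independent $\CN(0,1)$ entries has norm at most $c_2(\sqrt P+\sqrt K+\sqrt u)$ with probability at least $1-e^{-u}$.

The first two facts show that, except with probability $2^{P+1}9^{2K+2}e^{-c_1MP}$, the matrix $\av\omega_p(\bA_p^*\bA_p-\bI)$ on $\Lambda^+$ has norm at most $\epsilon/2$ for all signs $\omega_p$. By convexity and splitting into real and imaginary parts, its norm is at most $\epsilon$ for all complex $|\omega_p|\leq1$. This is \eqref{eq:E1}. Given $\vy$, the rows $\hat\vy_p^*\bA_p$ restricted to $\tilde\vx^\perp$ form a $P\times K$ matrix of independent $\CN(0,1/M)$ entries. The third fact with $u=3\ell$ then gives \eqref{eq:E2}. Here we use $M\geq C$ and $MP\geq CK\ell$, which follows from \eqref{eq:packets}. For large $C$, we obtain $\Pr\{\cE\}\geq1-\eta/4$.

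\emph{Step 2: the residuals.} For $S\subsetneq\Lambda$, let $\vb=\tilde\vx-\vx_S$, $b=\|\vb\|$, and $\vg_p=\bA_p\vb$. We show that on $\cE$ the residual computed from any such $S$ satisfies
\begin{equation}\label{eq:res}
\nm{\vr}\leq2b,\qquad\av|\vg_p^*\vr_p|\geq b^2/2.
\end{equation}
By \eqref{eq:E1}, $\nm{\bA\vh}$ lies between $(1-\epsilon)\|\vh\|$ and $(1+\epsilon)\|\vh\|$.

Suppose first that $\|\vx_S\|\leq b$. The least squares step bounds both $\nm{\vr}$ and $\nm{\bA\vz}$ by $\nm{\vy}\leq(1+\epsilon)\sqrt2\,b$. In particular, $\|\vz\|\leq2b$. As $\vb$ is orthogonal to $\vx_S$ and $\vz$, \eqref{eq:E1} gives $\av|\vg_p^*\vr_p|\geq(1-4\epsilon)b^2$.

Now suppose that $\|\vx_S\|>b$, so $b<X/\sqrt2$. For a vector $\alpha\tilde\vx+\vh$ with $\vh\perp\tilde\vx$, define $D=\|\vh\|/|\alpha|$. This is $X$ times the tangent of the angle between its complex span and that of $\tilde\vx$. For a unit vector $\vq=\alpha\tilde\vx+\vh$, \eqref{eq:E1} and \eqref{eq:E2} show that $(\av|\hat\vy_p^*\bA_p\vq|^2)^{1/2}$ is within $2\epsilon$ of $|\alpha|X$. The start from \eqref{eq:start2} maximizes this quantity over unit vectors on $S$. Comparing with $\vx_S/\|\vx_S\|$, it has $|\alpha|X\geq1/\sqrt2-4\epsilon$, and hence $D\leq2X$.

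Consider a round whose input $\alpha\tilde\vx+\vh$ has $D\leq2X$. A global phase changes neither $D$ nor the residual, so assume $\alpha>0$. Then $\bar v_p=\sgn(\|\vy_p\|+\hat\vy_p^*\bA_p\vh/\alpha)$. For $a\geq0$ and complex $c$, we have $a|\sgn(a+c)-1|\leq2|c|$. So $\vf_p=(\bar v_p-1)\vy_p$ satisfies $\nm{\vf}\leq2\epsilon D$ by \eqref{eq:E2}. Since $\bar v_p\vy_p=\bA_p\vx_S+\vg_p+\vf_p$, the family $\bA(\vz-\vx_S)$ is the projection of $\vg+\vf$ onto $\{\bA\vh':\vh'\text{ supported on }S\}$. By \eqref{eq:E1}, the projection of $\vg$ has norm at most $2\epsilon b$. Consequently,
\begin{equation}\label{eq:step}
\|\vz-\vx_S\|\leq3\epsilon(b+D),\quad\nm{(\bar v_p\vr_p-\vg_p)}\leq4\epsilon(b+D).
\end{equation}
Thus $\|\vz-\tilde\vx\|\leq b+3\epsilon(b+D)\leq0.8X$. The sine of the new angle is at most $\|\vz-\tilde\vx\|/X$, so its cosine is at least $0.6$. The new value of $D$ is therefore
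\begin{equation}\label{eq:contract}
D'\leq\tfrac53\|\vz-\tilde\vx\|\leq\min\{2X,\;2b+D/20\}.
\end{equation}
Since $X/b\leq\|\vx\|/x_{\min}\leq20^{L-1}$, the input to round $L$ has $D\leq\frac{40}{19}b+2X\,20^{1-L}\leq5b$. By \eqref{eq:step}, $(\bar v_p\vr_p)$ is then within $b/4$ of $\vg$. So $\nm{\vr}\leq2b$ and $\av|\vg_p^*\vr_p|\geq\nm{\vg}(\nm{\vg}-b/4)\geq b^2/2$, proving \eqref{eq:res}.

If $\sigma=0$ and $S=\Lambda$, then \eqref{eq:step} and \eqref{eq:contract} hold with $b=0$. This gives the stated bound on $\dist(\vx,\hat\vx)$.

\emph{Step 3: scores inside the support.} We need the following bound for $\xi\sim\CN(a,s^2)$:
\begin{equation}\label{eq:rice}
\E|\xi|\geq\tfrac{\sqrt\pi}2\sqrt{|a|^2+s^2},
\end{equation}
with equality if $a=0$. Indeed, for $u>0$,
\[
\E e^{-u|\xi|^2}=\frac{e^{-u|a|^2/(1+us^2)}}{1+us^2}\leq\frac1{1+u(|a|^2+s^2)}.
\]
The right side is the same transform for $\CN(0,|a|^2+s^2)$. Now use $|\xi|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u|\xi|^2})u^{-3/2}du$.

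Fix $S\subsetneq\Lambda$. Put $T=\Lambda\setminus S$, $n=|T|$, and $\nu=\|\vx_T\|/\sqrt n\geq x_{\min}$. Then $b^2/M=n\nu^2/M+\sigma^2\leq\Theta\nu^2$. Condition on $(\bA_{p,S},\vg_p)_p$, which determines the residual, and suppose that \eqref{eq:res} holds. Define
\[
s_p=\|\vr_p\|/\sqrt M,\qquad q_p=|\vg_p^*\vr_p|/b,
\]
with averages $\bar s$ and $\bar q$, and let $\rho_*=\frac{\sqrt\pi}2\bar s$. On the coordinates $T\cup\{0\}$, the vectors $\bA_p^*\vr_p$ have the conditional law of
\begin{equation}\label{eq:law}
\vb\,\vg_p^*\vr_p/b^2+s_p(\bI-\vb\vb^*/b^2)\boldsymbol\gamma_p,
\end{equation}
with independent $\boldsymbol\gamma_p\sim\CN(\mathbf 0,\bI)$. For $i\in T$, put $\theta_i=|x_i|/b$. Entry $i$ of \eqref{eq:law} has a mean of modulus $\theta_iq_p$ and variance $(1-\theta_i^2)s_p^2$. By \eqref{eq:rice} and convexity of the Euclidean norm,
\[
\E\rho_i\geq\tfrac{\sqrt\pi}2\sqrt{\bar s^2+\theta_i^2(\bar q^2-\bar s^2)}.
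\]
By \eqref{eq:res}, $\bar q\geq b/2$ and $\bar s\leq2b/\sqrt M\leq2\nu\sqrt\Theta$. For $M\geq32$ we get $\bar q^2-\bar s^2\geq b^2/8$, and hence
\[
\E\rho_i-\rho_*\geq\frac{c_3|x_i|^2}{|x_i|+\nu\sqrt\Theta}.
\]
Let $W=\sum_{i\in T}|x_i|(\rho_i-\rho_*)$. The entries with $|x_i|\geq\nu/2$ carry at least three quarters of $\|\vx_T\|^2$. So $\E W\geq2c_4n\nu^2/\sqrt{1+\Theta}$. By the Cauchy--Schwarz inequality, $W$ is Lipschitz in $(\boldsymbol\gamma_p)$ with constant
\[
\|\vx_T\|\,\nm{\vr}/\sqrt{MP}\leq2\nu^2\sqrt{n\Theta/P}.
\]
Apply \eqref{eq:conc} to $-W$ with $u=3n\ell$. The deviation $2n\nu^2\sqrt{3\Theta\ell/P}$ is at most $c_4n\nu^2/\sqrt{1+\Theta}$ by \eqref{eq:packets}, for large $C$. Since $\|\vx_T\|_1\leq n\nu$, we conclude that
\begin{equation}\label{eq:in}
\max_{i\in T}\rho_i\geq\rho_*+c_4\nu/\sqrt{1+\Theta},
\end{equation}
except with conditional probability $e^{-3n\ell}$. As in \cite{gribonval,heckel}, we take a union bound over subsets of $\Lambda$. At most $K^n$ sets have $|T|=n$. So, except with probability $\sum_{n\geq1}K^ne^{-3n\ell}\leq\eta/4$, \eqref{eq:res} implies \eqref{eq:in} for every $S\subsetneq\Lambda$.

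\emph{Step 4: scores outside the support.} Following \cite{tg}, consider the run in which selections are restricted to $\Lambda$. This run and $\cE$ depend only on the columns in $\Lambda^+$. Condition on them and assume $\cE$. At each of the $K$ selections and for each $j\notin\Lambda$, the $\va_{p,j}^*\vr_p$ are independent $\CN(0,s_p^2)$ variables. So $\rho_j$ has mean $\rho_*$ and Lipschitz constant at most $2\nu\sqrt{\Theta/P}$. Except with probability $NKe^{-3\ell}\leq\eta/4$, all these scores obey $\rho_j\leq\rho_*+2\nu\sqrt{3\Theta\ell/P}$. For large $C$, this is strictly below the bound \eqref{eq:in}. By induction, the actual run equals the restricted run and returns $\Lambda$. The failure probabilities sum to less than $\eta$, which proves part (a).

\emph{Part (b).} Scale the non-zero magnitudes of $\vx$ to one. Then $X^2=M\Theta$, and $\theta^2:=1/X^2\leq\min\{1/2,1/\Theta\}$. Condition on $\vy$ and put $\xi_{p,i}=\sqrt M\va_{p,i}^*\hat\vy_p$. For $i\notin\Lambda$, these are independent $\CN(0,1)$ variables, also independent of the columns in $\Lambda$. For a fixed $i\in\Lambda$, they are independent over $p$ by \eqref{eq:law}. They have variance $1-\theta^2$ and means of squared modulus $\lambda_p=\|\vy_p\|^2/(X^2\Theta)$.

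Multiplying each $\xi_{p,i}$ by an independent uniform phase does not change $\rho_i$. Let $Z_p\geq1$ be the second moment, under $\CN(0,1)$, of the resulting likelihood ratio. A Gaussian integral gives
\[
Z_p=\frac1{1-\theta^4}\,\E_\psi\exp\Big(\frac{2\lambda_p(\cos\psi-\theta^2)}{1-\theta^4}\Big),
\]
with $\psi$ uniform on $[0,2\pi)$. Since $\log\E_\psi e^{u\cos\psi}\leq\min\{u,u^2/2\}$ for $u\geq0$, we have $\log Z_p\leq2\theta^4+\min\{3\lambda_p,4\lambda_p^2\}$. Over the randomness of $\vy$, $\E\lambda_p=1/\Theta$ and $\E\lambda_p^2\leq2/\Theta^2$. Hence
\[
\E\sum_p\log Z_p\leq\frac{20P}{\Theta(1+\Theta)}\leq\frac{\log N}{16}.
\]
By Markov's inequality, $\prod_pZ_p\leq N^{1/4}$ with probability at least $3/4$. Fix such a $\vy$. If the $\xi_{p,i}$ were $\CN(0,1)$, symmetry would make $\rho_i\geq\max_{j\notin\Lambda}\rho_j$ an event of probability $1/(N-K+1)\leq2/N$. By the Cauchy--Schwarz inequality, its true probability is at most $N^{1/8}\sqrt{2/N}$. Summing over $i\in\Lambda$ gives at most $\sqrt2N^{-1/8}\leq1/4$. So the first selection is correct with probability at most $1/2$.\hfill$\square$

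\end{document}
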